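# Convergence of the Trust Region Algorithm for Singular Nonlinear Equations and the Shape of the Solution Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a local error bound, Levenberg-Marquardt iterates that approach the solution set of $F(x)=0$, $F:R^n\to R^n$, converge to a single solution. We ask which solution sets guarantee this for the classical trust region algorithm with exact steps, on bounded runs whose residuals tend to zero. For smooth systems, the limit cycles that can occur on a given solution set are exactly the closed polygons with vertices in the set and each edge tangent to it at its initial vertex. A compact analytic hypersurface guarantees convergence if and only if it consists of nested strictly convex components. Almost every solution set defined by $r$ analytic equations, in the sense of polynomial perturbations, guarantees convergence if and only if $r>n/2$. Local classifications are given for analytic curves and hypersurfaces.

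*Key words:* Singular nonlinear equations, Trust region algorithm, Local error bound, Convergence of iterates, Limit cycle.

## 1. Introduction

This paper concerns the system

$$F(x)=0,\qquad F:R^n\to R^n, \tag{1.1}$$

when its solutions are not isolated. We write $X^*$ for the solution set, $J=F'$ for the Jacobian and $\|\cdot\|$ for the Euclidean norm. The usual substitute for nonsingularity is the following condition.

**Definition 1.1.** $F$ has a *local error bound* at $x^*\in X^*$ if there is $c>0$ such that $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)$ for all $x$ near $x^*$.

Papers [12] and [6] prove that this condition gives local quadratic convergence of the Levenberg-Marquardt method. Fan [4] takes the step

$$d_k=-(J_k^TJ_k+\mu_k\|F_k\|I)^{-1}J_k^TF_k, \tag{1.2}$$

where $F_k=F(x_k)$, $J_k=J(x_k)$, and $\mu_k\ge m>0$ is adjusted by a ratio test. The step (1.2) solves a trust region subproblem with a suitable radius. In that sense the algorithm of [4] is equivalent to the classical trust region algorithm, against which it is tested there.

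For the algorithm of [4], a bounded sequence with $\|F_k\|\to0$ converges whatever the shape of $X^*$ (see Remark 3.1). Our question is: *for which solution sets is this also true of the classical trust region algorithm?*

The closest earlier results are as follows. Papers [14] and [5] obtain fast convergence under an error bound after tying the radius to the residual. Paper [1] proves convergence of iterates for analytic functions under a strong descent condition, which exact trust region steps need not satisfy. Newton's method is known to behave irregularly near nonisolated solutions [7]. Rebjock and Boumal [10, 11] show that exact trust region steps for the Hessian model can stay long near nonisolated minimizers, because of negative curvature, and they prove convergence for Cauchy and truncated conjugate gradient steps. The model used here is convex, so that mechanism is absent. Yuan's example of cycling [13] relies on accepting very poor steps, whereas every step in our cycles is very successful.

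Our answer depends on the chords of $X^*$ that are tangent to it at their initial point. For analytic solution sets and bounded runs with $\|F_k\|\to0$, we prove the following.

* If the number of such chords that can be joined end to end is bounded, the run converges.
* If the chords form a closed polygon, then on an equivalent system $A(x)F(x)=0$ an open set of initial points is attracted to that polygon.

These two results classify compact analytic hypersurfaces. They also show that a generic solution set guarantees convergence exactly when the rank deficiency is less than $n/2$. The negative statements concern the worst system with a given solution set, and do not say that cycling is typical. We do not classify all nongeneric solution sets.

Section 2 states the algorithm and introduces tangent chords. Section 3 proves the results above. Section 4 treats runs that remain near one solution, and Section 5 gives examples.

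## 2. Trust Region Algorithm and Tangent Chords

The trial step $d_k$ is any global solution of

$$\min_d\ \|F_k+J_kd\|^2\quad\text{s.t.}\quad\|d\|\le\Delta_k. \tag{2.1}$$

Put

$$Ared_k=\|F_k\|^2-\|F(x_k+d_k)\|^2,\qquad Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2.$$

The following is Algorithm 2.1 of [4] with zero tolerance. The constants $0\le p_0<p_1\le p_2<1$ are fixed throughout.

**Algorithm 2.1.** (Classical trust region algorithm)

*Step 1.* Choose $x_1\in R^n$ and $\Delta_1>0$. Set $k:=1$.

*Step 2.* Stop if $J_k^TF_k=0$. Otherwise compute $d_k$ from (2.1).

*Step 3.* Let $r_k=Ared_k/Pred_k$. Set $x_{k+1}=x_k+d_k$ if $r_k>p_0$, and $x_{k+1}=x_k$ otherwise.

*Step 4.* Set

$$\Delta_{k+1}=\begin{cases}\min\{\Delta_k/4,\ \|d_k\|/2\},&r_k<p_1,\\ \Delta_k,&p_1\le r_k\le p_2,\\ \max\{4\|d_k\|,\ 2\Delta_k\},&r_k>p_2.\end{cases}$$

Increase $k$ by one and return to Step 2.

A *run* is an infinite sequence $\{x_k\}$ generated by the algorithm.

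**Assumption 2.1.** $J$ is locally Lipschitz continuous, $X^*\neq\emptyset$, and $F$ has a local error bound at every point of $X^*$. The rank of $J$ on $X^*$ is a constant $r$ with $1\le r<n$.

The next lemma is known [2]. Its proof does not use the constancy of the rank, which is therefore automatic when $X^*$ is connected.

**Lemma 2.1.** *Under Assumption 2.1, $X^*$ is a submanifold of dimension $n-r$, with tangent space $T_a=\ker J(a)$ at $a$. It is $C^\infty$ or analytic if $F$ is.*

*Proof.* Let the rows of $P$ be an orthonormal basis of the range of $J(a)$. Then $h=PF$ is a submersion near $a$ and vanishes on $X^*$. Suppose that $h(y_j)=0$, $y_j\notin X^*$ and $y_j\to a$. Let $\bar y_j$ be a nearest solution to $y_j$, and $e_j=y_j-\bar y_j$. Then $F(y_j)=J(a)e_j+o(\|e_j\|)$. Multiplying by $P$ gives $J(a)e_j=o(\|e_j\|)$. Hence $F(y_j)=o(\|e_j\|)$, contrary to the error bound. So $X^*=h^{-1}(0)$ near $a$. ∎

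**Definition 2.1.** A *tangent chord* is a pair $(a,b)$ of distinct points of $X^*$ with $b-a\in T_a$. A *tangent chain* of $N$ chords is a sequence $a_0,\dots,a_N$ in which every $(a_i,a_{i+1})$ is a tangent chord. A *tangent polygon* is a sequence of distinct points $a_1,\dots,a_N$, $N\ge2$, such that $a_1,\dots,a_N,a_1$ is a tangent chain. A tangent polygon with $N=2$ is a *bitangent*.

Any two points of a line segment in $X^*$ form a bitangent. A tangent chain with a repeated vertex contains a tangent polygon.

**Definition 2.2.** A set $M$ *forces convergence* if, for every $F$ satisfying Assumption 2.1 with $X^*=M$, every bounded run with $\|F_k\|\to0$ converges. It *forces convergence near* $x^*\in M$ if there is a neighbourhood $U$ of $x^*$ such that this holds for the runs that eventually stay in $U$.

We use three standard facts about globally subanalytic sets and functions [3], which we call *definable*.

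**(S1)** Semialgebraic sets are definable, as is the intersection of a ball with a closed analytic submanifold of $R^n$. Definability is preserved by Boolean operations, products and projections, hence by first-order formulas.

**(S2)** Every finite definable partition of a compact set can be refined to a finite partition into definable analytic submanifolds, called strata, such that the closure of each stratum consists of that stratum and strata of lower dimension.

**(S3)** If $\omega$ is bounded and definable on $(0,\infty)$ and $\limsup_{t\downarrow0}\omega(t)\le0$, then $\omega(t)\le Ct^\alpha$ for all $t>0$, for some $C>0$ and rational $\alpha\in(0,1]$.

## 3. Global Convergence

We first show that a run is a tangent chain up to geometrically decreasing errors. Write $f_k=\|F_k\|$, let $\bar x_k$ be a nearest solution to $x_k$, and put $e_k=\|x_k-\bar x_k\|$. The sequence $\{f_k\}$ is positive and nonincreasing.

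**Lemma 3.1.** *Under Assumption 2.1, every bounded run with $f_k\to0$ satisfies $e_k=O(f_k)$ and $f_k=O(q^k)$ for some $q\in(0,1)$.*

*Proof.* All statements below are for large $k$. Every accumulation point is a solution, so compactness gives $ce_k\le f_k$ for some $c>0$. There is $L>0$ with

$$\|F(x_k+d)-F_k-J_kd\|\le L\|d\|^2\quad\text{for }\|d\|\le1.$$

Thus $\|F_k+J_k(\bar x_k-x_k)\|\le Le_k^2\le f_k/2$. Comparing $d_k$ with $\theta(\bar x_k-x_k)$, where $\theta=\min\{1,\Delta_k/e_k\}$, gives $\|F_k+J_kd_k\|\le(1-\theta/2)f_k$. Therefore

$$Pred_k\ge\tfrac12f_k\min\{f_k,\ c\Delta_k\}. \tag{3.1}$$

Fix $\eta>0$ with $6L\eta<1-p_2$. If $\|d_k\|^2\le\eta f_k$, then $|Ared_k-Pred_k|\le3Lf_k\|d_k\|^2$, and so

$$|r_k-1|\le6L\max\{\eta,\ \sqrt{\eta f_k}/c\}<1-p_2. \tag{3.2}$$

Let $\sigma_k=\sqrt{\eta f_k}/4$. By (3.2), the radius is at least doubled whenever $\Delta_k<\sigma_k$. It is reduced only if $\|d_k\|>4\sigma_k$, and then $\Delta_{k+1}\ge\|d_k\|/4>\sigma_k$. Since $\sigma_k$ is nonincreasing, there is $k_0$ such that $\Delta_k\ge\sigma_k\ge f_k/c$ for all $k\ge k_0$.

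For these $k$, (3.1) gives $Pred_k\ge f_k^2/2$. An iteration with $r_k\ge p_1$ multiplies $f_k$ by at most $\beta=\sqrt{1-p_1/2}$ and $\Delta_k$ by at most $4$. Any other iteration multiplies $\Delta_k$ by at most $1/4$.

Consider the $j$ iterations starting at $k_0$. If at least $j/3$ are of the first kind, then $f_{k_0+j}\le\beta^{j/3}f_{k_0}$. Otherwise $\sigma_{k_0+j}\le\Delta_{k_0+j}\le4^{-j/3}\Delta_{k_0}$. Both cases give the result. ∎

**Remark 3.1.** For the step (1.2), comparison with $\bar x_k-x_k$, as in [4, Lemma 4.2], gives

$$\|F_k+J_kd_k\|^2+\mu_kf_k\|d_k\|^2\le L^2e_k^4+\mu_kf_ke_k^2.$$

On a bounded sequence with $f_k\to0$ we therefore have $\|d_k\|=O(f_k)$. Then (3.2) applies with $\Delta_k=\|d_k\|$, so $\mu_k$ stays bounded and $f_{k+1}=O(f_k^{3/2})$. The steps are summable, and the algorithm of [4] converges regardless of the shape of $X^*$.

**Lemma 3.2.** *Let Assumption 2.1 hold and let $X^*$ be an analytic manifold. Consider a bounded run with $f_k\to0$, and a closed ball $B$ containing all its accumulation points in its interior. Then for large $k$ there are $a_k,b_k\in K=X^*\cap B$ such that, for some $q\in(0,1)$,*

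$$b_k-a_k\in T_{a_k},\qquad \|x_k-a_k\|+\|x_{k+1}-b_k\|=O(q^k). \tag{3.3}$$

*Proof.* Since $\|F_k+J_kd_k\|\le f_k$, we have

$$\|J_k(x_{k+1}-x_k)\|\le2f_k. \tag{3.4}$$

Hence $\|J(\bar x_k)(\bar x_{k+1}-\bar x_k)\|=O(f_k)$. For large $k$ we have $\bar x_k\in K$, and the $r$-th singular value of $J$ is bounded away from zero on $K$. So the continuous definable function $\Phi(a,b)=\mathrm{dist}(b-a,T_a)$ on $K\times K$ satisfies $\Phi(\bar x_k,\bar x_{k+1})=O(f_k)$.

Let $\Gamma$ be the zero set of $\Phi$. Applying (S3) to $\omega(t)=\max\{\mathrm{dist}(z,\Gamma):\Phi(z)\le t\}$ gives the Łojasiewicz inequality $\mathrm{dist}(z,\Gamma)\le C\Phi(z)^\alpha$. Take $(a_k,b_k)\in\Gamma$ nearest to $(\bar x_k,\bar x_{k+1})$ and use Lemma 3.1. ∎

Tangent chords can be arbitrarily short, so the errors in (3.3) might be amplified from step to step. The next lemma controls this. It is a Hölder version of Nachbin's separation theorem [9], and its proof uses McShane's extension formula [8].

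**Lemma 3.3.** *Let $\preceq$ be a closed definable partial order on a compact definable set $K$. Suppose that strictly increasing sequences have a bounded number of terms. Then for any $a\ne b$ in $K$ there is a Hölder continuous nondecreasing function $V:K\to[0,1]$ with $V(a)\ne V(b)$.*

*Proof.* We may assume $b\not\preceq a$. Define the height of $x$ as the largest number of terms of a strictly increasing sequence ending at $x$. The sets of constant height form a finite definable partition. Refine it by (S2), and list the strata $C_1,\dots,C_l$ in order of dimension. No two distinct points of a stratum are comparable, and the sets

$$Y_0=\{a,b\},\qquad Y_j=Y_{j-1}\cup C_j$$

are closed.

Set $V(a)=0$ and $V(b)=1$. Suppose that $V:Y_{j-1}\to[0,1]$ is continuous, definable and nondecreasing. For $x\in K$ put

$$u(x)=\max\big(\{0\}\cup\{V(y):y\in Y_{j-1},\ y\preceq x\}\big),$$
$$v(x)=\min\big(\{1\}\cup\{V(y):y\in Y_{j-1},\ x\preceq y\}\big).$$

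Transitivity gives $u\le v$, and $u=v=V$ on $Y_{j-1}$. Since the order is closed and $Y_{j-1}$ is compact, $u$ is upper semicontinuous and $v$ is lower semicontinuous. Hence (S3) applies to $\omega(t)=\max\{u(x')-v(x):\|x-x'\|\le t\}$ and gives

$$u(x')-v(x)\le C\|x-x'\|^\alpha\quad\text{for all }x,x'\in K.$$

Thus the function

$$W(x)=\sup_{x'\in K}\big(u(x')-C\|x-x'\|^\alpha\big)$$

is definable and Hölder continuous, and $u\le W\le v$. In particular $W$ extends $V$.

Let $x\preceq x'$ be distinct points of $Y_j$. They are not both in $C_j$. If $x\in Y_{j-1}$, then $W(x)=V(x)\le u(x')\le W(x')$. If $x'\in Y_{j-1}$, then $W(x)\le v(x)\le V(x')=W(x')$. So $W$ is nondecreasing on $Y_j$. The lemma follows after $l$ extensions. ∎

**Theorem 3.1.** *Under the conditions of Lemma 3.2, if the tangent chains in $X^*\cap B$ have a bounded number of chords, then the run converges.*

*Proof.* Let $N\ge1$ be a bound. On $K=X^*\cap B$, write $x\preceq y$ if $x=y$ or a tangent chain in $K$ leads from $x$ to $y$. This relation is the $N$-fold composition of the compact reflexive relation $\Gamma$, so it is closed and definable. It is transitive. It is antisymmetric because a closed chain could be repeated indefinitely. Strictly increasing sequences have at most $N+1$ terms.

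Suppose that the run has accumulation points $a\neq b$, and take $V$ from Lemma 3.3, with Hölder exponent $\alpha$. By (3.3), $a_k\preceq b_k$ and $\|a_{k+1}-b_k\|=O(q^k)$. Therefore

$$V(a_{k+1})\ge V(b_k)-O(q^{\alpha k})\ge V(a_k)-O(q^{\alpha k}).$$

The bounded sequence $V(a_k)$ is nondecreasing up to summable errors, so it converges. Both $a$ and $b$ are accumulation points of $\{a_k\}$. Hence $V(a)=V(b)$, a contradiction. ∎

We turn to nonconvergence. Let $y_1,y_2,\dots$ be a run with the repetitions caused by rejected steps removed. We say that it *tends to the cycle* $a_1,\dots,a_N$ of distinct solutions, $N\ge2$, if $y_{jN+i}\to a_i$ as $j\to\infty$ for each $i$.

**Lemma 3.4.** *Let $a_1,\dots,a_N$ be distinct points. Let $A_i$ be a $C^\infty$ matrix function near $a_i$ with $\det A_i(a_i)>0$. There is a polynomial matrix $A$, nonsingular on all of $R^n$, whose derivatives up to order three agree with those of $A_i$ at each $a_i$.*

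*Proof.* Let $\Theta(E)=I+E+E^TE$. Then $v^T\Theta(E)v\ge\frac34\|v\|^2$, so $\Theta(E)$ is always nonsingular. Also, $\Theta$ maps a neighbourhood of $0$ diffeomorphically onto a neighbourhood $\mathcal U$ of $I$.

The matrices of positive determinant form a connected group, so $A_i(a_i)$ is a finite product of elements of $\mathcal U$. Moreover $A_i(a_i)^{-1}A_i(x)\in\mathcal U$ near $a_i$. Thus $A_i(x)=\prod_{j=1}^l\Theta(E_{ij}(x))$ with smooth $E_{ij}$, and $l$ can be taken independent of $i$. By Hermite interpolation, choose polynomial matrices $E_j$ agreeing with $E_{ij}$ to order three at every $a_i$. Set $A=\prod_j\Theta(E_j)$. ∎

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*(a) If a run tends to a cycle, that cycle is a tangent polygon.*

*(b) Let $F$ be $C^\infty$ and let $a_1,\dots,a_N$ be a tangent polygon, with $a_{N+1}=a_1$. There are an everywhere nonsingular polynomial matrix $A$ and an open set $\Omega$ with $a_1\in\overline\Omega$ having the following property. Applied to $\hat F=AF$ with $x_1\in\Omega$ and $\Delta_1\ge2\max_i\|a_{i+1}-a_i\|$, Algorithm 2.1 has $r_k>p_2$ for all $k$ and tends to the cycle $a_1,\dots,a_N$.*

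The system $\hat F$ satisfies Assumption 2.1 and has the same solutions as $F$. It is polynomial or analytic if $F$ is.

*Proof.* Part (a) follows by taking limits in (3.4).

For (b), fix $q>0$ with $36q^2<1-p_2$. Choose an $r$-dimensional subspace $W$ complementary to every $T_{a_i}$, and a linear map $Q:R^n\to R^{n-r}$ with kernel $W$.

*A local system at each vertex.* Fix $i$. Write $s=a_{i+1}-a_i$ and $e=x-a_i$, and take a linear functional $\ell$ with $\ell(s)=1$.

By the proof of Lemma 2.1, there is a constant $r\times n$ matrix $O_1$ such that $h=O_1F$ is a submersion defining $X^*$ near $a_i$. Normalize it so that $\|h'(a_i)w\|=\|w\|$ for $w\in W$. Define

$$H=(I+\ell(e)\Lambda)h,\qquad g=Qs+Qe+2\ell(e)Qe-\ell(e)^2Qs,\qquad G=\begin{pmatrix}H\\ \|H\|^2g\end{pmatrix},$$

where $\Lambda$ is an $r\times r$ matrix. Since $h'(a_i)s=0$,

$$H''(a_i)[s,w]=h''(a_i)[s,w]+\Lambda h'(a_i)w.$$

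As $h'(a_i)$ is invertible on $W$, we can choose $\Lambda$ so that the first identity below holds. The second follows by differentiating $g$.

$$H''(a_i)[s,w]=-q\,h'(a_i)w\quad(w\in W),\qquad g''(a_i)[s,e]=2Qe\quad(e\in R^n). \tag{3.5}$$

The Jacobian of $G$ factors as

$$G'=\begin{pmatrix}I&0\\2gH^T&\|H\|^2I\end{pmatrix}\begin{pmatrix}H'\\g'\end{pmatrix}. \tag{3.6}$$

The second factor is nonsingular near $a_i$, because $T_{a_i}\cap W=\{0\}$. Where $H\ne0$, the Newton equation $G'd=-G$ is equivalent to

$$H'd=-H,\qquad g'd=g. \tag{3.7}$$

The solution $d(x)$ of (3.7) is smooth on a full neighbourhood of $a_i$, and $d(a_i)=s$.

Put $S_i=I+d'(a_i)$. Differentiating (3.7) and using the second identity of (3.5) gives

$$h'(a_i)S_ie=-H''(a_i)[s,e],\qquad QS_ie=0.$$

Together with the first identity of (3.5), this yields

$$x+d(x)=a_{i+1}+S_ie+O(\|e\|^2),\qquad S_iR^n\subset W,\qquad S_iw=qw\ \ (w\in W). \tag{3.8}$$

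*The global system.* Complete $O_1$ by a block $O_2$ to a square matrix of positive determinant. Since $O_2F$ vanishes where $h$ does, Hadamard's lemma gives $O_2F=Zh$ near $a_i$ for a smooth matrix $Z$. Then $G=A_iF$, where

$$A_i=\begin{pmatrix}I+\ell(e)\Lambda&0\\ gH^T(I+\ell(e)\Lambda)-Z&I\end{pmatrix}\begin{pmatrix}O_1\\O_2\end{pmatrix},\qquad\det A_i(a_i)>0.$$

Take $A$ from Lemma 3.4. Near $a_i$ we have $\hat F=G+R$, with $R=O(\|e\|^5)$ and $R'=O(\|e\|^4)$.

*An invariant cone.* Let $\Pi$ be the orthogonal projection onto $W$. Choose $\varepsilon\in(0,1)$ with $\varepsilon\|S_i\|\le q/4$ and $\varepsilon\|h'(a_i)\|\le1/4$ at every vertex, and set

$$\mathcal C=\{e:\ \|e-\Pi e\|<\varepsilon\|\Pi e\|,\ \|\Pi e\|<\rho\}.$$

Let $x=a_i+e$ with $e\in\mathcal C$, and put $w=\Pi e$. For small $\rho$, both $\|H(x)\|$ and $\|\hat F(x)\|$ lie between $\|w\|/2$ and $2\|w\|$. By (3.6), $\|G'(x)^{-1}\|=O(\|w\|^{-2})$. Hence $\hat F'(x)$ is nonsingular, and its Newton step $\hat d$ satisfies

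$$\hat d-d=-(G'+R')^{-1}(R+R'd)=O(\|w\|^2).$$

By (3.8), $x+\hat d=a_{i+1}+e^+$ with

$$e^+=qw+S_i(e-w)+O(\|w\|^2).$$

The first two terms lie in $W$, and the second has norm at most $q\|w\|/4$. After decreasing $\rho$ we obtain

$$\tfrac12q\|w\|\le\|\Pi e^+\|\le\tfrac32q\|w\|,\qquad\|e^+-\Pi e^+\|<\varepsilon\|\Pi e^+\|,\qquad\|\hat d\|<2\|s\|.$$

Thus $e^+\in\mathcal C$ and $\|\hat F(x+\hat d)\|\le6q\|\hat F(x)\|$.

As long as $\Delta_k\ge\Delta_1$, the Newton step is therefore the unique solution of (2.1), and $r_k\ge1-36q^2>p_2$. The step is accepted and the radius does not decrease. Induction proves (b) with $\Omega=a_1+\mathcal C$. ∎

By a *strictly convex body* we mean a compact convex set with nonempty interior that meets each supporting hyperplane in a single point.

**Theorem 3.3.** *Let $F$ be analytic and satisfy Assumption 2.1 with $r=1$, and let $X^*$ be compact. The following are equivalent.*

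*(i) $X^*$ forces convergence.*

*(ii) $X^*$ has no bitangent.*

*(iii) $X^*=\partial K_1\cup\dots\cup\partial K_l$ for strictly convex bodies with $K_{j+1}\subset\mathrm{int}\,K_j$.*

*Proof.* Theorem 3.2 shows that (i) implies (ii).

Assume (ii), and let $K_1$ be the convex hull of $X^*$. It has nonempty interior, since a compact hypersurface cannot lie in a hyperplane. A supporting hyperplane $E$ of $K_1$ is tangent to $X^*$ at each point of $E\cap X^*$. By (ii), there is only one such point. Since $E\cap K_1$ is the convex hull of $E\cap X^*$, the body $K_1$ is strictly convex and $\partial K_1\subset X^*$.

By invariance of domain, the topological sphere $\partial K_1$ is open in $X^*$, so it is a component. The finitely many remaining components lie in $\mathrm{int}\,K_1$. Repeating the argument on their union gives (iii).

Assume (iii). The tangent hyperplane at $a\in\partial K_j$ meets $K_j$ only at $a$. A tangent chord from $a$ therefore ends on some $\partial K_i$ with $i<j$. Tangent chains have fewer than $l$ chords, and Theorem 3.1 gives (i). ∎

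For general rank, let $h_0:R^n\to R^r$ be analytic, where $1\le r<n$. Let $\mathcal P$ be the space of polynomial maps $R^n\to R^r$ of degree at most $D$, where $D\ge n+3$. Put

$$M_P=\{x:h_0(x)+P(x)=0\}.$$

By Sard's theorem, $0$ is a regular value of $h_0+P$ for almost every $P$. For such $P$, the set $M_P$ is empty or is the solution set of the analytic system $F=(h_0+P,0)$, which satisfies Assumption 2.1 with rank $r$. The empty set forces convergence vacuously.

**Theorem 3.4.** *(a) If $r>n/2$, then $M_P$ forces convergence for almost every $P\in\mathcal P$.*

*(b) If $r\le n/2$, then for almost every $P$ in a nonempty open subset of $\mathcal P$, the set $M_P$ has a bitangent and does not force convergence.*

*Proof.* Write $h=h_0+P$.

(a) Let $N=n-r+1$. Since $D\ge2N+1$, the values and first derivatives of $P$ at any $N+1$ distinct points can be prescribed freely. For distinct $a_0,\dots,a_N$, the equations

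$$h(a_i)=0\ \ (0\le i\le N),\qquad h'(a_i)(a_{i+1}-a_i)=0\ \ (0\le i<N)$$

are thus $(2N+1)r$ independent affine conditions on $P$. Their solutions $(a_0,\dots,a_N,P)$ form a manifold of dimension

$$\dim\mathcal P+(N+1)n-(2N+1)r=\dim\mathcal P+(n-r)-N(2r-n)<\dim\mathcal P.$$

Its projection to $\mathcal P$ has measure zero. In the same way, a tangent polygon with $j\le N$ vertices imposes $2jr>jn$ independent conditions, and occurs only for a null set of $P$.

A tangent chain of $N$ chords either has distinct vertices or contains such a polygon. So for almost every $P$ there is no such chain, and Theorem 3.1 applies.

(b) Fix $a\ne b$ and put $s=b-a$. Since $2r\le n$, there are $r\times n$ matrices $L_1,L_2$ whose $2r$ rows are independent, with $L_1s=0$. Since $D\ge5$, we can choose $P$ so that

$$h=0,\qquad h'=L_1,\qquad h''[s,\cdot]=L_2$$

at both $a$ and $b$. The map

$$(x,y)\mapsto\big(h(x),\ h(y),\ h'(x)(y-x),\ h'(y)(y-x)\big)$$

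vanishes at $(a,b)$. Its derivative there is

$$(u,v)\mapsto\big(L_1u,\ L_1v,\ L_2u+L_1(v-u),\ L_2v+L_1(v-u)\big),$$

which is onto. By the implicit function theorem, the map has a zero near $(a,b)$ for every nearby $P$. When $0$ is a regular value of $h$, this zero is a bitangent, and Theorem 3.2 applies. ∎

## 4. Local Convergence

The cycles above may have long edges. We now consider runs that remain near one solution $x^*$. After an orthogonal change of coordinates, $X^*$ is locally the graph of a map $\varphi$ from a ball in $R^\nu$ to $R^r$, where $\nu=n-r$. For smooth $\varphi$, Taylor's formula shows that the points above $u$ and $u+tw$, $tw\ne0$, form a tangent chord exactly when

$$\Psi(u,t,w):=\int_0^1(1-\theta)\,\varphi''(u+\theta tw)[w,w]\,d\theta=0. \tag{4.1}$$

**Lemma 4.1.** *Let $\varphi$ be $C^\infty$. Suppose that $R^\nu$ has a basis $v_1,\dots,v_\nu$ such that $\varphi''(u_0)[v_j,v_j]=0$ and $\varphi''(u_0)[v_j,\cdot]$ is onto $R^r$ for every $j$. Then every neighbourhood of $(u_0,\varphi(u_0))$ contains a tangent polygon. The hypothesis holds if $r=1$ and $\varphi''(u_0)$ is indefinite.*

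*Proof.* By the implicit function theorem, there are smooth $w_j(u,t)$ with $w_j(u_0,0)=v_j$ and $\Psi(u,t,w_j(u,t))=0$. Put $R_j^t(u)=u+tw_j(u,t)$. At $u=u_0$, the map

$$(t_1,\dots,t_\nu)\mapsto R_\nu^{t_\nu}\circ\dots\circ R_1^{t_1}(u)$$

has the nonsingular derivative $(v_1,\dots,v_\nu)$ at the origin. So every $u$ near $u_0$ is carried to $u_0$ by suitable $t_j$, which tend to zero as $u\to u_0$.

Take $u=R_1^t(u_0)$ with small $t\neq0$. After deleting steps of length zero, we obtain an arbitrarily small tangent chain that returns to its initial point. It contains a tangent polygon.

If $r=1$ and $\varphi''(u_0)$ is indefinite, take a basis in which it is diagonal with entries $1,-1,0$. Let $e_+,e_-,e_0$ range over the corresponding basis vectors. The vectors $e_+\pm e_-$ and $e_++e_-+e_0$ have the required properties and span $R^\nu$. ∎

**Theorem 4.1.** *Let $F$ be analytic and satisfy Assumption 2.1, and let $x^*\in X^*$.*

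*(a) If $r=1$ and $n\ge3$, then $X^*$ forces convergence near $x^*$ if and only if $\varphi$ or $-\varphi$ is strictly convex near the point corresponding to $x^*$.*

*(b) If $r=n-1$, then $X^*$ forces convergence near $x^*$ if and only if it is not a straight segment near $x^*$.*

*Proof.* (a) A strictly convex graph has no tangent chords, so Theorem 3.1 gives sufficiency.

Conversely, suppose that $X^*$ forces convergence near $x^*$. By Theorem 3.2, the graph over some ball contains no tangent polygon. Hence it contains no segment, and by Lemma 4.1, $\varphi''$ is semidefinite at each point. It suffices to show that $\tau=\mathrm{trace}\,\varphi''$ does not change sign. Then $\varphi$ or $-\varphi$ is convex, and strictly so because there are no segments.

Suppose that $\tau$ changes sign. Its zero set disconnects the ball. By (S2) this set contains a connected analytic hypersurface $\Sigma$, since strata of codimension at least two cannot disconnect a ball. On $\Sigma$, semidefiniteness gives $\varphi''=0$. After subtracting an affine function, we may assume that $\varphi$, $\varphi'$ and $\varphi''$ all vanish on $\Sigma$.

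The function $\varphi$ does not vanish identically. Factoring out the highest power of a defining function of $\Sigma$ shows that, near a suitable point of $\Sigma$,

$$\varphi=\pm\psi^j,\qquad j\ge3,$$

where $\psi$ is analytic, $\nabla\psi\ne0$ and $\Sigma=\{\psi=0\}$. Thus

$$\varphi''=\pm j\psi^{j-2}\big[(j-1)\nabla\psi\nabla\psi^T+\psi\psi''\big]. \tag{4.2}$$

The hypersurface $\Sigma$ has positive dimension. It contains no segment, because $\varphi=0$ on it. So it is not flat, and there are $y\in\Sigma$ and $v\perp\nabla\psi(y)$ with $\psi''(y)[v,v]\neq0$.

Take $y'$ close to $y$ on the side where $\psi(y')\psi''(y)[v,v]<0$. At $y'$, the bracket in (4.2) is positive on $\nabla\psi(y')$ and negative on the projection of $v$ onto $\nabla\psi(y')^\perp$. So $\varphi''(y')$ is indefinite, a contradiction.

(b) A segment contains arbitrarily small bitangents, so Theorem 3.2 gives necessity.

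Suppose that $X^*$ is not straight, and let $u=0$ correspond to $x^*$. Some component of $\varphi''$ equals $cu^j+O(u^{j+1})$ with $c\ne0$ and $j\ge0$. We claim that there is $\gamma\in(0,1)$ such that every tangent chord near $x^*$, from parameter $s$ to parameter $t$, satisfies $|s|\le\gamma|t|$.

Otherwise there is a sequence of chords with $s,t\to0$, $s\neq0$ and $t/s\to z\in[-1,1]$. Take $w=1$ and step $t-s$ in (4.1), and divide the chosen component by $cs^j$. In the limit,

$$\int_0^1(1-\theta)\big(1+\theta(z-1)\big)^j\,d\theta=0.$$

For $z=1$ the integral is $1/2$. For $z<1$ it equals

$$\frac{z^{j+2}-1-(j+2)(z-1)}{(j+1)(j+2)(z-1)^2}.$$

This is positive, since the numerator decreases strictly on $[-1,1]$ and vanishes at $1$. The claim follows.

Consider a run with $f_k\to0$ that eventually stays close to $x^*$. Let $s_k,t_k$ be the parameters of $a_k,b_k$ in Lemma 3.2. Whether or not $s_k=t_k$, we have

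$$|t_k-s_k|\le\frac{1+\gamma}{1-\gamma}\,(|t_k|-|s_k|),\qquad|s_{k+1}-t_k|=O(q^k).$$

The sum of $|t_k|-|s_k|$ telescopes up to summable errors. Hence $\sum|s_{k+1}-s_k|<\infty$, and the run converges. ∎

When the condition in (a) or (b) fails, the proof produces tangent polygons in every neighbourhood of $x^*$. An upper bound on $\Delta_k$, however small, then does not restore the guarantee of convergence, because the proof of Theorem 3.2(b) needs only $\Delta_k\ge\Delta_1$.

## 5. Examples

**Example 5.1.** In the variables $(u,v)\in R^2$, let

$$H=(u^2+15)\big(v-(u^2-1)^2\big),\qquad F=\big(H,\ (u^4-4u^2+11)H^2\big)^T.$$

The solution set is the curve $v=(u^2-1)^2$, and $\|F\|\ge15\,\mathrm{dist}(\cdot,X^*)$ on all of $R^2$. The points $(\pm1,0)$ form a bitangent. At $(\pm1,v)$ with $v\ne0$,

$$F=\begin{pmatrix}16v\\2048v^2\end{pmatrix},\qquad J=\begin{pmatrix}\pm2v&16\\\mp512v^2&4096v\end{pmatrix},\qquad -J^{-1}F=\begin{pmatrix}\mp2\\-3v/4\end{pmatrix}.$$

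Take the values $p_0=10^{-4}$, $p_1=0.25$, $p_2=0.75$ used in [4], with $x_1=(1,1)$ and $\Delta_1=3$. Then $r_k\ge15/16$ for every $k$, and

$$x_k=\big((-1)^{k-1},\ 4^{1-k}\big).$$

So this curve does not force convergence, although by Theorem 4.1(b) it does so near each of its points.

**Example 5.2.** By Theorem 3.3, an ellipsoid forces convergence, and so does a pair of concentric spheres. A pair of spheres lying outside each other does not. A torus of revolution in $R^3$ contains no segment, but by Theorem 4.1(a) it fails to force convergence near every point of negative curvature.

**Example 5.3.** An analytic solution set of any dimension that lies on a sphere has no tangent chords, and so forces convergence. This covers the case where $X^*$ is a single orbit of a compact group of orthogonal symmetries.

**Example 5.4.** Let $r<n/2$, so that $r<\nu$, and take $\varphi_i(u)=u_i^2-u_\nu^2$ for $i=1,\dots,r$. The vectors $(\pm1,\dots,\pm1)$ span $R^\nu$ and satisfy the conditions of Lemma 4.1. By the implicit function theorem, the hypothesis of that lemma survives $C^2$-small smooth perturbations of $\varphi$. Thus, when the rank deficiency exceeds $n/2$, the cycles can be arbitrarily small on an open family of solution sets.
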